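\documentclass[11pt,3p,authoryear,preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{as}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\journal{}
\begin{document}
\begin{frontmatter}

\title{An Elementary Proof of the Testing Theorem of Empirical Decision Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jansen, Schollmeyer, Augustin and Rodemann use permutation and bootstrap tests to certify, from observed consequences alone, that an act belongs to a choice set. Their proof of validity rests on conditional central limit theorems for resampled empirical processes and on the structure theory of Gaussian measures. We prove all four parts of their theorem without these tools, using two observations. (I)~Once the resampling indices are fixed, a resampled process is a combination of ordinary, independent empirical processes. Its limit can therefore be read off from the definition of a Donsker class, for both resampling schemes at once. (II)~Rotating the limit slightly towards an independent copy shows, in a few lines, that its infimum has no negative atom. We also show that the theorem's assumption of a least favorable distribution is automatic for balanced protocols but, contrary to a remark in the original article, not in general.
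\end{abstract}
\end{frontmatter}

\section{Introduction}
\noindent Our subject is the \textit{testing theorem} for \textit{empirical decision problems (EDPs)}, Theorem~2 of \citet{jsar}, whom we cite as JSAR. In an EDP, an agent knows the available acts only through a \textit{protocol} of past consequences. The theorem says that a resampling test can certify from this protocol, with a controlled error probability, that no competitor dominates a given act. It is the central inferential result of that article, and the robustness guarantees there (Theorem~3 and Corollary~1) are deduced from it. A small example will accompany the discussion.

\begin{example}\label{ex}
A player may \emph{pass}, which pays $0$, or \emph{bet}, which pays $+1$ or $-1$ with equal probability. She values both the payoff $x$ and the excitement $x^2$. In expectation, betting ties on the first count and wins on the second, so passing is dominated. However, she only has a record of earlier rounds. How often will a test based on this record wrongly certify that passing is undominated?
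\end{example}

\subsection{Motivation and Background}
\noindent The null hypothesis allows the two acts to have different laws, so the pooled observations need not be exchangeable. One must then show that the random critical value settles down, and that it does not settle on an atom of the limit law.

For the first task, JSAR invoke the conditional limit theorems for permutation and bootstrap processes in \citet[Section~3.7]{vw}. These are proved with a combinatorial central limit theorem, Poissonization and multiplier inequalities. For the second task, JSAR combine a theorem on convex functionals of Gaussian measures \citep[Theorem~11.1]{dls} with the description of the support of a Gaussian measure. We carry out both tasks directly.

\subsection{Related Work}
\noindent Three lines of work are relevant. The first concerns \textit{resampled processes}. For general Donsker classes, see \citet{praestgaard} and \citet{vw}; \citet[Corollary~5.8]{han} treats permutations by finite-population methods under entropy conditions. We borrow from \citet{h52} the idea that joint convergence of two independent resamples gives convergence of the conditional law; see also \citet{cr} and, for processes, \citet{bk}. That idea leaves the joint convergence to be proved. To prove it, we condition on the resampling weights, as is familiar from the case of sample means \citep[Section~15.2]{lr} and from the proofs of multiplier inequalities. We then collect observations of equal weight, which makes an equicontinuity argument unnecessary.

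The second concerns \textit{atoms of Gaussian suprema}. The continuity we need is classical and goes back to \citet{tsirelson}. It can be derived from the log-concavity of Gaussian measures \citep{borell} and the positivity of small-ball probabilities. Other approaches keep the variances away from zero \citep{ylvisaker,cmu} or treat finite maxima \citep{vijaykumar}. Our argument uses only a rotation of two independent copies, a device known from the integrability theorem of \citet{fernique}. We have not seen it used in this way to exclude atoms.

The third concerns \textit{validity without exchangeability}. \citet{romano} shows that unequal variances and sample sizes can invalidate a permutation test, and \citet[Section~3.2]{bg} exhibit the same effect for the pooled bootstrap under increasing convex order. \citet{bck} give a short proof of finite-sample validity of permutation tests for hypotheses defined by a coupling, including first-order stochastic dominance. Where it applies, their conclusion is stronger than asymptotic validity. It requires a pointwise comparison property of the statistic, which JSAR do not assume, and it does not cover the bootstrap.

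\subsection{Contribution and Outline}
\noindent Our contribution is the proof; the theorem is due to JSAR. Section~\ref{setting} describes the test. Section~\ref{testing} states the theorem and the two lemmas from which its asymptotic validity claims follow. Section~\ref{role} examines the assumption of a least favorable distribution, and Section~\ref{summary} concludes. All proofs are in the Appendix, and none uses a result of JSAR.

\section{The Setting: Choice Sets and Resampled Protocols}\label{setting}
\subsection{Choice Sets}
\noindent Let $\F$ be a nonempty, uniformly bounded class of measurable utility functions on a consequence space $C$. A common increasing affine transformation does not affect the test, so in the proofs we take their values in $[0,1]$. We write $Pf=\int f\,dP$ and regard signed measures as elements of $\ell^\infty(\F)$, with supremum norm $\|\cdot\|$. The functional
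\[
\phi(x):=\inf_{f\in\F}x(f)
\]
is $1$-Lipschitz and satisfies $\phi(ax)=a\phi(x)$ for $a>0$. Acts are compared through their laws: $P\succsim Q$ means $\phi(P-Q)\ge0$. For a finite set $\mathcal D$ of acts, the \textbf{choice set} $ch_\F(\mathcal D)$ consists of those not strictly dominated within $\mathcal D$.

Fix $X\in\mathcal D$, with law $Q$, and call the other acts its \textit{competitors}; we assume there is at least one. The null hypothesis is
\[
H_0:\ X\notin ch_\F(\mathcal D).
\]
It implies that the law $P$ of some competitor satisfies $P\succsim Q$.

\subsection{The Test}
\noindent As in Assumption~2 of JSAR, the protocol contains an i.i.d.\ sample for each act, and any two of these samples are independent. For a given competitor, let $Z=(Z_1,\dots,Z_N)$, $N=m+n$, list its $m$ observations from $P$ followed by the $n$ observations from $Q$.

A \textbf{resample} is a random vector $I\in\{1,\dots,N\}^N$ independent of $Z$. It is a uniform permutation in the \textit{permutation scheme} and has i.i.d.\ uniform entries in the \textit{bootstrap scheme}. Put
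\[
D_N:=\sqrt{\frac{mn}{N}}\Bigl(\frac1m\sum_{s\le m}\delta_{Z_{I_s}}-\frac1n\sum_{s>m}\delta_{Z_{I_s}}\Bigr),\qquad \bar T_N:=\phi(D_N).
\]
The observed statistic $T_N$ is the same expression with $I_s=s$. Up to the factor $\sqrt{mn/N}$, it is the statistic of JSAR. The resampling distribution function and the p-value are
\[
R_N(t):=\Pr(\bar T_N\le t\mid Z),\qquad p:=R_N(T_N).
\]
The test \textbf{rejects} if $p\le\alpha$ for every competitor. Hence any single competitor provides an upper bound on the rejection probability.\footnote{Like JSAR, we take the statistic to be measurable. For other quantities we use the outer expectations and measurable covers of \citet[Chapter~1]{vw}, with the observations as coordinates of a product space. Since $I$ takes finitely many values, conditioning on it involves only finite sums.}

\section{Statistical Testing in EDPs}\label{testing}
\subsection{The Assumptions and the Theorem}
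\noindent All limits are taken with the laws fixed and all sample sizes tending to infinity. For consistency, JSAR impose the hypotheses of their Theorem~1. We need only the following one.

\begin{as}\label{vc}
The sets $\{f\ge t\}$, $f\in\F$, $t\in\mathbb R$, form a class of \textbf{finite VC dimension}.
\end{as}

Recall that $\F$ is \textit{$P$-Donsker} if the empirical process $\G_r=r^{-1/2}\sum_{i\le r}(\delta_{Y_i}-P)$ of i.i.d.\ $Y_i\sim P$ converges weakly in $\ell^\infty(\F)$ to a \textit{$P$-bridge} $G_P$. This is a tight centered Gaussian element with covariance $Pfg-Pf\,Pg$. We denote weak convergence by $\Rightarrow$. The next two assumptions restate the Donsker hypothesis and Assumption~4 of JSAR.\footnote{We read their condition on the sample sizes as their proof does, as convergence of $m/(m+n)$. Their non-degeneracy condition asks that some $f$ take different values on the two acts with positive probability. Such an $f$ cannot be $H$-almost surely constant.}

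\begin{as}\label{reg}
For every competitor, $\F$ is \textbf{Donsker} for $P$ and $Q$, $m/N\to\lambda\in(0,1)$, and some $f\in\F$ has positive variance under $H:=\lambda P+(1-\lambda)Q$.
\end{as}

\begin{as}\label{lf}
For every competitor with $P\succsim Q$, the resampled statistic is \textbf{least favorable}. That is, either
\[
\Pr(T_N\le t)\le\Pr(\bar T_N\le t)\quad\text{for all $t$ and $N$,}
\]
or, for some constants $r_N>0$, the variables $r_NT_N$ and $r_N\bar T_N$ have non-degenerate weak limits whose distribution functions satisfy this inequality.
\end{as}

Assumption~\ref{lf} compares unconditional laws, whereas the test uses the random function $R_N$. The work lies in passing from the one to the other.

\begin{theorem}[JSAR, Theorem 2]\label{main}
Let $\alpha\in(0,1/2)$.
\begin{enumerate}
\item[i)] If $P=Q$ for some competitor (in particular, if this holds for all), the permutation test rejects with probability at most $\alpha$, for all sample sizes.
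\item[ii)] If Assumption~\ref{vc} holds and $P\not\succsim Q$ for every competitor, the permutation test rejects with probability tending to one.
\item[iii)] If Assumptions~\ref{reg} and~\ref{lf} hold, the permutation test satisfies $\limsup\Pr(\text{reject})\le\alpha$ under $H_0$.
\item[iv)] Parts ii) and iii) also hold for the bootstrap test. Under Assumption~\ref{reg}, part i) holds for it asymptotically, and both schemes have the same limit process: $D_N\Rightarrow G_H$, unconditionally and also conditionally on $Z$ in probability.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} See Appendix.\hfill$\square$\\[.2cm]
The conditional statement means that $\E[h(D_N)\mid Z]\to\E h(G_H)$ in probability for all bounded continuous $h$. As in JSAR, the bootstrap version of i) is proved under the Donsker hypothesis. Their further conditions (Assumptions~1 and~3 there, antisymmetry, and $T_N\le0$) are not needed.

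\begin{remark}
The theorem covers the usual implementations of the test. The event that $T_N$ is strictly below an $\alpha$-quantile of $R_N$ lies between $\{p<\alpha\}$ and $\{p\le\alpha\}$, so the conclusions hold for that rule too. Suppose instead that $\ell$ random resamples are drawn, and that $p$ is replaced by $\hat p=(1+\#\{b:\bar T_N^{(b)}\le T_N\})/(\ell+1)$. Then i) holds because the $\ell+1$ statistics are exchangeable. The other parts hold as $\ell\to\infty$, because $\hat p-p\to0$ in probability and the theorem applies at every level below $1/2$.
\end{remark}

\subsection{Two Lemmas}
\noindent Both lemmas state known facts. The simplification lies in their proofs. The first makes $R_N$ asymptotically deterministic.

\begin{lemma}\label{clt}
Let Assumption~\ref{reg} hold, and let $D_N,D_N'$ be computed from the same data with two independent resamples of either scheme. Then $(D_N,D_N')\Rightarrow(G,G')$, a pair of independent $H$-bridges. Moreover,
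\begin{equation}\label{bridge}
G\overset{d}{=}\sqrt\lambda\,G_P+\sqrt{1-\lambda}\,G_Q+\zeta\,(P-Q),
\end{equation}
where $G_P$, $G_Q$ and $\zeta\sim\mathcal N(0,\lambda(1-\lambda))$ are independent.
\end{lemma}
\noindent\textit{Proof.} See Appendix.\hfill$\square$\\[.2cm]
The idea is easiest to see for permutations. Two permutations cut each original sample into four groups, according to where each of them sends an observation. Given the permutations, these are eight independent i.i.d.\ samples, and the Donsker property applies to each as it stands.

The second lemma excludes ties at the critical value.

\begin{lemma}\label{atom}
If $G$ is a tight centered Gaussian element of $\ell^\infty(\F)$, then $\Pr(\phi(G)=t)=0$ for all $t<0$.
\end{lemma}
\noindent\textit{Proof.} See Appendix.\hfill$\square$\\[.2cm]
Here the idea is that a small rotation preserves the law of $G$, yet would push a fixed part of any atom strictly below $t$.

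\section{The Role of the Least Favorable Distribution}\label{role}
\noindent JSAR remark after their theorem that Assumption~\ref{lf} follows asymptotically from the Donsker hypothesis. Their argument identifies $G_H$ in law with $\sqrt{1-\lambda}\,G_P-\sqrt\lambda\,G_Q$, the limit of the centered observed process. Comparison with~\eqref{bridge} shows that the weights are interchanged and a term is missing. This does not affect the theorem as stated, but the assumption cannot be deleted. The running example shows this, in the spirit of \citet{romano} and \citet{bg}.

\begin{example}
In Example~\ref{ex}, take $C=\{-1,0,1\}$, $\F=\{0,x,x^2\}$, $Q=\delta_0$, and $P$ uniform on $\{-1,1\}$. Let $\lambda=0.1$ and $\alpha=0.05$. Then $H_0$ and Assumptions~\ref{vc} and~\ref{reg} hold, the order is antisymmetric on the two acts, and $T_N\le0$.

Put $t=-2\sqrt\lambda$, and let $\Phi$ be the standard normal distribution function. The two nonzero coordinates of $G_H$ have variances $\lambda$ and $\lambda(1-\lambda)$, so $\Pr(\phi(G_H)\le t)\le2\Phi(-2)<\alpha$. By~\eqref{cond} in the Appendix, $R_N(t)<\alpha$ with probability tending to one, and then $T_N\le t$ forces rejection. But $T_N\Rightarrow\min\{0,\sqrt{1-\lambda}\,\xi\}$ with $\xi$ standard normal. Under either scheme, therefore,
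\[
\liminf\Pr(\text{reject})\ge\Phi(-2/3)>0.25 .
\]
\end{example}

The player can avoid this problem by trying both acts equally often.

\begin{cor}\label{bal}
If Assumption~\ref{reg} holds with $\lambda=1/2$ for every competitor, both tests satisfy $\limsup\Pr(\text{reject})\le\alpha$ under $H_0$, for every $\alpha\in(0,1/2)$.
\end{cor}
\noindent\textit{Proof.} See Appendix.\hfill$\square$

\section{Summary, Discussion, and Future Research}\label{summary}
\subsection{Summary}
\noindent Grouping observations by their resampling weights replaces the conditional limit theorems for permutation and bootstrap processes. One rotation replaces the theorems on convex functionals and supports of Gaussian measures. Since we work with p-values, we also need neither convergence of quantiles nor a separate continuity analysis for the observed statistic.

\subsection{Discussion and Future Research}
\noindent The tools we avoid yield more than the theorem asserts, such as almost sure conditional convergence and a density for the limit law. We do not recover these refinements. As in JSAR, the asymptotic guarantees are pointwise in the underlying laws. A quantitative form of the rotation argument would be a natural step towards uniform ones.

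\section*{Appendix}
\subsection*{A1. Standard Facts}
\noindent We use the basic rules of weak convergence \citep[Chapter~1]{vw}, the normal approximations to binomial and hypergeometric laws, and the Poisson approximation to multinomial counts. We also use each of the following textbook facts once.
\begin{itemize}
\item \textit{Variance bound} \citep{es}. If a function of $r$ independent variables changes by at most $c$ when one of them is replaced by an independent copy, its variance is at most $rc^2$.
\item \textit{Convergence of types} \citep[Section~14]{billingsley}. If real variables $Y_N$ and $r_NY_N$, with $r_N>0$, both have non-degenerate weak limits, then $r_N$ converges in $(0,\infty)$.
\item \textit{Uniform law of large numbers} \citep{vc}. For a class $\mathfrak C$ of finite VC dimension, there are numbers $\varepsilon_r\to0$ such that $\E\sup_{A\in\mathfrak C}|\mu_r(A)-\mu(A)|\le\varepsilon_r$ for every finitely supported law $\mu$. Here $\mu_r$ is the empirical measure of $r$ independent draws from $\mu$.
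\end{itemize}

\subsection*{A2. Proofs}
\subsection*{Proof of Lemma~\ref{clt}}
\noindent Let $A_i$ and $B_i$ count the occurrences of $i$ among the first $m$ and the last $n$ entries of $I$. Put $W_i=\sqrt{n/m}\,A_i-\sqrt{m/n}\,B_i$. Then $D_N=N^{-1/2}\sum_iW_i\delta_{Z_i}$ and $\sum_iW_i=0$, so
\begin{equation}\label{split}
D_N=\underbrace{\frac1{\sqrt N}\sum_{i\le m}W_i(\delta_{Z_i}-P)}_{U_N}
+\underbrace{\frac1{\sqrt N}\sum_{i>m}W_i(\delta_{Z_i}-Q)}_{V_N}
+\underbrace{\frac1{\sqrt N}\sum_{i\le m}W_i}_{\zeta_N}\,(P-Q).
\end{equation}
Primes refer to the second resample.\\[.2cm]
\textbf{The counts.} We have $\zeta_N=\sqrt{mn/N}\,(K/m-L/n)$, where $K=\sum_{i\le m}A_i$ and $L=\sum_{i\le m}B_i$. For permutations, $L=m-K$ and $K$ is hypergeometric, with mean $m^2/N$ and variance $m^2n^2/(N^2(N-1))$. For the bootstrap, $K\sim\mathrm{Bin}(m,m/N)$ and $L\sim\mathrm{Bin}(n,m/N)$ are independent. In both cases $\zeta_N\Rightarrow\mathcal N(0,\lambda(1-\lambda))$, and $\zeta_N'$ is an independent copy of $\zeta_N$.

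The pairs $(A_i,B_i)$ are exchangeable, and any two converge in law to independent copies of a pair $(A,B)$. For permutations, $A=1-B$ is Bernoulli with mean $\lambda$. For the bootstrap, $A$ and $B$ are independent Poisson variables with means $\lambda$ and $1-\lambda$. In both cases,
\begin{equation}\label{weight}
W:=\sqrt{\tfrac{1-\lambda}{\lambda}}\,A-\sqrt{\tfrac{\lambda}{1-\lambda}}\,B
\quad\text{satisfies}\quad\E W=0,\quad\E W^2=1 .
\end{equation}
Call $(A_i,B_i,A_i',B_i')$ the \textit{label} of $i$. Let $m_k$ and $n_k$ count the indices $i\le m$ and $i>m$ with label $k$. Put $q_k=\Pr((A,B,A',B')=k)$, with $(A',B')$ an independent copy of $(A,B)$; this is positive for every label that can occur. Any two labels are asymptotically independent, so Chebyshev's inequality gives $m_k/N\to\lambda q_k$ and $n_k/N\to(1-\lambda)q_k$ in probability.\\[.2cm]
\textbf{The groups.} All indices with label $k$ share one value $w_N(k)\in\mathbb R^2$ of $(W_i,W_i')$. It tends to the corresponding value $w(k)$ of $(W,W')$. Let $\G^k$ be the empirical process of the $m_k$ observations $Z_i$, $i\le m$, with label $k$ (zero if there are none). Then
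\begin{equation}\label{groups}
(U_N,U_N')=\sum_kw_N(k)\sqrt{m_k/N}\;\G^k ,
\end{equation}
and $(V_N,V_N')$ has the same form, with $n_k$ and $Q$.

Given $(I,I')$, the groups in these two sums are independent i.i.d.\ samples. Their sizes tend to infinity in probability. By the Donsker property, any finitely many of their empirical processes therefore converge, conditionally on $(I,I')$, to independent bridges $G_P^k$ and $G_Q^k$. This limit does not depend on $(I,I')$, whereas $(\zeta_N,\zeta_N')$ is a function of $(I,I')$. So the convergence holds jointly with that of $(\zeta_N,\zeta_N')$, and all the limits are independent.

We may pass to the limit term by term in~\eqref{groups}. For permutations there are only four terms. For the bootstrap, note that one observation changes $\|\G_r\|$ by at most $r^{-1/2}$, so $\|\G_r\|$ has variance at most one.\footnote{A measurable cover inherits the bound on differences almost surely, because covers commute with coordinate projections \citep[Section~1.2]{vw}.} This sequence is also tight, so its means are bounded. Next, $\Pr(A_i=a)\le\binom ma N^{-a}\le1/a!$, and likewise for the other three entries of a label. The four entries are independent, so $\E m_k/N\le1/(k_1!k_2!k_3!k_4!)$. By Jensen's inequality, the expected norm of the $k$th term of~\eqref{groups} is at most a constant times
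\[
\frac{k_1+k_2+k_3+k_4}{\sqrt{k_1!\,k_2!\,k_3!\,k_4!}},
\]
uniformly in $N$. This bound is summable and is inherited by the limiting terms, so the tails are uniformly negligible. The same applies to $(V_N,V_N')$.\\[.2cm]
\textbf{The limit.} Thus $(U_N,U_N')\Rightarrow\sqrt\lambda\sum_kw(k)\sqrt{q_k}\,G_P^k$, which is a tight centered Gaussian pair. By~\eqref{weight} and the independence of $W$ and $W'$, the matrix $\sum_kq_kw(k)w(k)^\top$ is the identity. So the pair consists of two independent copies of $\sqrt\lambda\,G_P$. In the same way, $(V_N,V_N')$ tends to two independent copies of $\sqrt{1-\lambda}\,G_Q$. By~\eqref{split}, $(D_N,D_N')$ tends to two independent copies of the right side of~\eqref{bridge}. Its covariance is
\[
\lambda\operatorname{Cov}_P(f,g)+(1-\lambda)\operatorname{Cov}_Q(f,g)+\lambda(1-\lambda)(Pf-Qf)(Pg-Qg)=\operatorname{Cov}_H(f,g),
\]
so it is an $H$-bridge.\hfill$\square$

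\subsection*{Proof of Lemma~\ref{atom}}
\noindent Let $G'$ be an independent copy of $G$. Then $G_\theta:=G\cos\theta+G'\sin\theta$ has the law of $G$. Consider the event
\[
\Gamma:=\{\phi(G)=t,\ \|G'-G\|\le|t|/2\}.
\]
Since $G_\theta=(\cos\theta+\sin\theta)G+(G'-G)\sin\theta$ and $t<0$, we have on $\Gamma$
\[
\phi(G_\theta)\le t\,\bigl(\cos\theta+\tfrac12\sin\theta\bigr)<t\qquad\text{for all small }\theta>0 .
\]
On the disjoint event $\{\phi(G)<t\}$, continuity also gives $\phi(G_\theta)<t$ for all small $\theta$. By Fatou's lemma,
\[
\Pr(\Gamma)+\Pr(\phi(G)<t)\le\liminf_{\theta\downarrow0}\Pr(\phi(G_\theta)<t)=\Pr(\phi(G)<t),
\]
so $\Pr(\Gamma)=0$. For every ball $O$ of radius $|t|/4$, independence now gives
\[
\Pr(\phi(G)=t,\ G\in O)^2\le\Pr(\Gamma)=0 .
\]
By tightness, countably many such balls carry the law of $G$.\hfill$\square$

\subsection*{Proof of Theorem~\ref{main}}
\noindent\textbf{i)} This is the classical exchangeability argument. Take a competitor with $P=Q$. Permuting $Z$ changes neither its law nor the function $R_N$, so $R_N(T_N)$ has the law of $R_N(\bar T_N)$. Since $R_N$ is the conditional distribution function of $\bar T_N$, we have $\Pr(R_N(\bar T_N)\le\alpha\mid Z)\le\alpha$.\\[.2cm]
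\textbf{ii), for both schemes.} Fix a competitor, condition on $Z$, and let $\mu$ be the pooled empirical measure. Since $f=\int_0^1\mathbf 1\{f\ge t\}\,dt$, the uniform law of large numbers gives $\E[\|\mu_r-\mu\|\mid Z]\le\varepsilon_r$ for $r$ draws with replacement.

The same bound holds without replacement, by the comparison of \citet{h63}. Indeed, add uniformly chosen unused indices to the $r$ draws until there are $r$ distinct ones. The resulting $r$-set is uniform. Given this set, each member has expected multiplicity one among the original draws, so Jensen's inequality applies. Under either scheme, then,
\[
\E\bigl[|\bar T_N|\bigm|Z\bigr]\le\sqrt{mn/N}\,(\varepsilon_m+\varepsilon_n).
\]
Choose $f\in\F$ and $\eta>0$ with $Pf-Qf<-\eta$. By the law of large numbers for this one function, $T_N\le-\eta\sqrt{mn/N}$ with probability tending to one. On that event, Markov's inequality gives $p\le(\varepsilon_m+\varepsilon_n)/\eta\to0$. As there are finitely many competitors, the claim follows.\\[.2cm]
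\textbf{iii), for both schemes.} We begin with two consequences of Assumption~\ref{reg} alone. Let $G$ be as in Lemma~\ref{clt}, and put $\Psi(t):=\Pr(\phi(G)\le t)$. First, $\Psi$ is continuous on $(-\infty,0)$ by Lemma~\ref{atom}. For $f$ of positive $H$-variance, we have $\Psi(0-)\ge\Pr(G(f)<0)=1/2$. So $\Psi$ takes every value in $(0,1/2)$ at some negative point.

Second, let $h$ be bounded and continuous, or let $h=\mathbf 1\{\phi\le t\}$ with $t<0$. In both cases $h$ is almost surely continuous at $G$. Put $g=h-\E h(G)$. Since $D_N$ and $D_N'$ are i.i.d.\ given $Z$, Lemma~\ref{clt} yields, as in \citet{h52},
\begin{equation}\label{cond}
\E\Bigl[\bigl(\E[h(D_N)\mid Z]-\E h(G)\bigr)^2\Bigr]=\E\bigl[g(D_N)g(D_N')\bigr]\longrightarrow\bigl(\E g(G)\bigr)^2=0 .
\end{equation}
In particular, $R_N(t)\to\Psi(t)$ in probability for every $t<0$.

Now assume $H_0$ and take a competitor with $P\succsim Q$. Assumption~\ref{lf} gives
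\begin{equation}\label{dom}
\limsup\Pr(T_N\le t)\le\Psi(t)\qquad\text{for all }t<0 .
\end{equation}
For its first form, this follows from $\bar T_N\Rightarrow\phi(G)$. For its second form, $\phi(G)$ is non-degenerate by the above, so convergence of types lets us take $r_N=1$; the portmanteau theorem then gives~\eqref{dom}.

Given $\beta\in(\alpha,1/2)$, choose $t<0$ with $\Psi(t)=\beta$. Since $R_N$ is nondecreasing, $R_N(T_N)\le\alpha$ implies $T_N\le t$ or $R_N(t)\le\alpha$. Therefore
\begin{equation}\label{end}
\Pr(p\le\alpha)\le\Pr(T_N\le t)+\Pr(R_N(t)\le\alpha)\le\beta+o(1).
\end{equation}
Letting $\beta\downarrow\alpha$ proves the claim.\\[.2cm]
\textbf{iv)} The bootstrap versions of ii) and iii) were proved above. Lemma~\ref{clt} and~\eqref{cond} give the common limit process. Finally, if $P=Q$, then $T_N$ has the law of the permuted statistic, so $T_N\Rightarrow\phi(G)$. Thus~\eqref{dom} holds, and~\eqref{end} gives the bootstrap version of i).\hfill$\square$

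\subsection*{Proof of Corollary~\ref{bal}}
\noindent Take a competitor with $P\succsim Q$. With $\G_m^P$ and $\G_n^Q$ the empirical processes of the two samples,
\[
T_N=\phi\bigl(S_N+\sqrt{mn/N}\,(P-Q)\bigr),\qquad S_N:=\sqrt{n/N}\,\G_m^P-\sqrt{m/N}\,\G_n^Q .
\]
Let $\zeta\sim\mathcal N(0,1/4)$ be independent of the data. With probability tending to one, $\zeta\le\sqrt{mn/N}$. In that case $T_N\ge\phi(S_N+\zeta(P-Q))$, because $P-Q\ge0$ on $\F$. For $\lambda=1/2$, the symmetry of $G_Q$ and~\eqref{bridge} give $S_N+\zeta(P-Q)\Rightarrow G$. Hence~\eqref{dom} holds, and~\eqref{end} applies.\hfill$\square$

\begin{thebibliography}{99}
\bibitem[Baringhaus and Gr\"ubel(2009)]{bg} Baringhaus, L. and Gr\"ubel, R. (2009). Nonparametric two-sample tests for increasing convex order. \textit{Bernoulli}, 15:99--123.
\bibitem[Billingsley(1995)]{billingsley} Billingsley, P. (1995). \textit{Probability and Measure}, 3rd edition. Wiley.
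\bibitem[Borell(1974)]{borell} Borell, C. (1974). Convex measures on locally convex spaces. \textit{Ark. Mat.}, 12:239--252.
\bibitem[B\"ucher and Kojadinovic(2019)]{bk} B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \textit{J. Theoret. Probab.}, 32:1145--1165.
\bibitem[Bugni et~al.(2026)]{bck} Bugni, F.~A., Canay, I.~A., and Kim, D. (2026). Permutation tests for compatibility. arXiv:2612.27481.
\bibitem[Cattaneo et~al.(2026)]{cmu} Cattaneo, M.~D., Masini, R.~P., and Underwood, W.~G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795, Lemma~C.10.
\bibitem[Chung and Romano(2013)]{cr} Chung, E. and Romano, J.~P. (2013). Exact and asymptotically robust permutation tests. \textit{Ann. Statist.}, 41:484--507.
\bibitem[Davydov et~al.(1998)]{dls} Davydov, Yu.~A., Lifshits, M.~A., and Smorodina, N.~V. (1998). \textit{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.
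\bibitem[Efron and Stein(1981)]{es} Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \textit{Ann. Statist.}, 9:586--596.
\bibitem[Fernique(1970)]{fernique} Fernique, X. (1970). Int\'egrabilit\'e des vecteurs gaussiens. \textit{C. R. Acad. Sci. Paris S\'er. A}, 270:1698--1699.
\bibitem[Han(2024)]{han} Han, F. (2024). An introduction to permutation processes (version 0.5). arXiv:2407.09664.
\bibitem[Hoeffding(1952)]{h52} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \textit{Ann. Math. Statist.}, 23:169--192.
\bibitem[Hoeffding(1963)]{h63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.}, 58:13--30.
\bibitem[Jansen et~al.(2025)]{jsar} Jansen, C., Schollmeyer, G., Augustin, T., and Rodemann, J. (2025). Empirical decision theory. arXiv:2512.05677.
\bibitem[Lehmann and Romano(2005)]{lr} Lehmann, E.~L. and Romano, J.~P. (2005). \textit{Testing Statistical Hypotheses}, 3rd edition. Springer.
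\bibitem[Pr{\ae}stgaard(1995)]{praestgaard} Pr{\ae}stgaard, J.~T. (1995). Permutation and bootstrap Kolmogorov--Smirnov tests for the equality of two distributions. \textit{Scand. J. Statist.}, 22:305--322.
\bibitem[Romano(1990)]{romano} Romano, J.~P. (1990). On the behavior of randomization tests without a group invariance assumption. \textit{J. Amer. Statist. Assoc.}, 85:686--692.
\bibitem[Tsirel'son(1975)]{tsirelson} Tsirel'son, B.~S. (1975). The density of the distribution of the maximum of a Gaussian process. \textit{Teor. Veroyatnost. i Primenen.}, 20:865--873.
\bibitem[van~der Vaart and Wellner(1996)]{vw} van~der Vaart, A.~W. and Wellner, J.~A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Vapnik and Chervonenkis(1971)]{vc} Vapnik, V.~N. and Chervonenkis, A.~Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \textit{Theory Probab. Appl.}, 16:264--280.
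\bibitem[Vijaykumar(2026)]{vijaykumar} Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.
\bibitem[Ylvisaker(1968)]{ylvisaker} Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. \textit{Ann. Math. Statist.}, 39:261--262.
\end{thebibliography}
\end{document}
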